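# Linear scalarization of Benson proper solutions without compactness: closed uncountable simplices and Corson's property (C)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear scalarization theorem for exact and approximate Benson proper solutions of nearly subconvexlike vector optimization problems is usually proved for ordering cones with a weakly compact base. We determine the Fréchet spaces in which it holds for every closed convex cone with a strictly positive functional and every approximation set that generates the cone. They are the normable spaces with no closed $\omega_1$-simplex, that is, with no bounded biorthogonal system of size $\aleph_1$ whose countable convex combinations form a closed set. The same condition characterizes the spaces in which the Kreps–Yan theorem holds for all such cones. Under the Slater condition and a joint convexity assumption, it also yields multipliers and proper saddle points. For Banach spaces the condition follows from Corson's property (C), and we prove the converse under the Proper Forcing Axiom. In contrast, it is consistent with ZFC that some Banach space fails (C) and has no uncountable biorthogonal system.

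## 1. Introduction

A basic principle of convex vector optimization says that the proper efficient solutions are the minimizers of strictly positive linear functionals of the objective. Multiplier rules, saddle point theorems and duality results are derived from it. Benson [3] proved it in finite dimensions. In infinite dimensions it is usually obtained from a cone separation theorem that requires a weakly compact base (see [6] and [15, Theorem 3.22]).

Gao, Yang and Teo [9] defined approximate Benson proper solutions by means of an approximation set $C$ and a precision $\varepsilon$. Gutiérrez, Huerga and Novo [13] characterized these solutions by linear scalarization, with the same error in the necessary and the sufficient condition, and deduced saddle point theorems. Their ordering cone need not be solid, but its polar cone must be. This again forces a weakly compact base, and so it excludes the natural cones of $\ell_p$, $L_p[0,1]$ and $C[0,1]$. More recent work uses nonlinear scalarizing functionals, under separation or compactness hypotheses (see [10, 12]).

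When $C$ generates the ordering cone, as in [9] and in the exact case, the separation property that is needed turns out to be the one known in mathematical finance as the Kreps–Yan theorem [18, 27]. Jouini, Napp and Schachermayer [17] gave sufficient conditions for this theorem and showed that it fails in $\ell_1$ over an uncountable set. Rokhlin proved it for all closed cones with a strictly positive functional in weakly Lindelöf Banach spaces [23], and for the natural cones of Banach ideal spaces over $\sigma$-finite measures [24]. To our knowledge, no necessary and sufficient condition on the space was known.

This paper has two aims. The first is to give such a condition. We consider closed convex cones with a strictly positive functional, and approximation sets that generate them. In a Fréchet space, the scalarization theorem holds for all these data if and only if the space is normable and contains no closed $\omega_1$-simplex (Theorem 3.6). In Banach spaces, therefore, every counterexample contains a copy of the positive cone of $\ell_1(\omega_1)$, although the space need not contain $\ell_1$.

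The second aim is to compare this condition with Corson's property (C), the convex analogue of the weak Lindelöf property. Property (C) is sufficient. We show that it is necessary under the Proper Forcing Axiom (PFA), and that consistently it is not necessary (Theorems 5.5 and 5.7).

Section 2 contains the notation and definitions. The characterization is proved in Section 3 and applied to multipliers and saddle points in Section 4. Section 5 deals with property (C), and it is the only section that uses forcing or axioms beyond ZFC. Section 6 gives the conclusions.

## 2. Preliminaries

Let $Y$ be a real Fréchet space with dual $Y^*$. For a convex cone $D\subset Y$ we write
$$D^+=\{\mu\in Y^*:\mu\ge0\text{ on }D\},\qquad D^{s+}=\{\mu\in Y^*:\mu>0\text{ on }D\setminus\{0\}\}.$$
Throughout, an *ordering cone* is a closed convex cone $D\ne\{0\}$ with $D^{s+}\neq\emptyset$. Without this last condition there is no functional with which to scalarize.

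A nonempty set $C\subset D\setminus\{0\}$ *generates* $D$ if $D$ is the smallest closed convex cone containing $C$. Examples are $D\setminus\{0\}$ and the sets
$$C_q=q+D,\qquad C_\mu=B_\mu+(D\setminus\{0\})$$
used in [13], where $q\in D\setminus\{0\}$, $\mu\in D^{s+}$ and $B_\mu=\{d\in D:\mu(d)=1\}$. Put $C(\varepsilon)=\varepsilon C$ for $\varepsilon>0$, $C(0)=\operatorname{cone}C\setminus\{0\}$ and $\tau_C(\mu)=\inf_C\mu$. Then $\inf_{C(\varepsilon)}\mu=\varepsilon\tau_C(\mu)$ for all $\mu\in D^+$ and $\varepsilon\ge0$.

We consider the problem
$$\min f(x)\quad\text{subject to}\quad x\in S=\{x\in X:g(x)\in-K\}.\tag{P}$$
Here $X$ is a nonempty set, $f:X\to Y$, $g:X\to Z$, and $K\ne Z$ is a solid convex cone in a locally convex space $Z$. The *Slater condition* means that $g(X)$ meets $-\operatorname{int}K$.

**Definition 2.1** (see [9, 13]). For $x_0\in S$ and $\varepsilon\ge 0$ let
$$G(x_0)=\operatorname{cl}\operatorname{cone}\big(f(S)+C(\varepsilon)-f(x_0)\big).$$
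The point $x_0$ is a *$(C,\varepsilon)$-proper solution* of (P), written $x_0\in\operatorname{Be}(f,S,C,\varepsilon)$, if $G(x_0)\cap(-D)=\{0\}$. The mapping $f-f(x_0)$ is *nearly $(C,\varepsilon)$-subconvexlike* on $S$ if $G(x_0)$ is convex.

For $\varepsilon=0$ and $C=C_q$ these are the exact Benson proper solutions. The scalarization statement under study is
$$x_0\in\operatorname{Be}(f,S,C,\varepsilon)\iff\exists\mu\in D^{s+}\ \ \forall x\in S:\ \ \mu(f(x))\ge\mu(f(x_0))-\varepsilon\tau_C(\mu).\tag{1}$$

**Definition 2.2** (see [17, 23]). An ordering cone $D$ has the *Kreps–Yan property* if $G^+\cap D^{s+}\neq\emptyset$ for every closed convex cone $G$ such that
$$D\subset G,\qquad G\cap(-D)=\{0\}.\tag{2}$$

The obstruction to this property will be the following kind of set.

**Definition 2.3.** Let $Y$ be a Banach space. Let $(b_\alpha)_{\alpha<\omega_1}\subset Y$ and $(m_\alpha)_{\alpha<\omega_1}\subset Y^*$ be bounded families with $m_\alpha(b_\beta)=\delta_{\alpha\beta}$. If the set
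$$\Delta=\Big\{\sum_\alpha t_\alpha b_\alpha:\ t_\alpha\ge0,\ \sum_\alpha t_\alpha=1\Big\}$$
is closed, we call it a *closed $\omega_1$-simplex*.

A Banach space has *property (C)* [8] if every family of closed convex subsets with empty intersection has a countable subfamily with empty intersection. Weakly Lindelöf spaces have (C). These include all separable, reflexive and weakly compactly generated spaces (see [14]).

**Remark 2.4.** (a) A closed $\omega_1$-simplex $\Delta$ is bounded and convex, and $0\notin\Delta$. Hence $\operatorname{cone}\Delta$ is an ordering cone. It is the image of the positive cone of $\ell_1(\omega_1)$ under a bounded linear injection.

(b) The closed convex sets $\{y\in\Delta:m_\alpha(y)=0\}$, $\alpha<\omega_1$, have empty intersection, while any countably many of them meet. Thus $\Delta$ is not weakly compact, and no space with (C) contains a closed $\omega_1$-simplex.

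## 3. Linear scalarization and closed simplices

We begin by reducing (1) to a property of the cone. By a *test problem* we mean a problem (P) in which $X\subset Y$ is closed and convex, $f$ is the inclusion, $K=\mathbb R_+$ and $g\equiv-1$.

**Lemma 3.1.** *For an ordering cone $D$ the following are equivalent.*

(a) *$D$ has the Kreps–Yan property.*

(b) *Statement (1) holds whenever $C$ generates $D$, $\varepsilon\ge0$, $x_0\in S$ and $f-f(x_0)$ is nearly $(C,\varepsilon)$-subconvexlike on $S$.*

(c) *For some $q\in D\setminus\{0\}$ and some $\varepsilon\ge0$, statement (1) holds with $C=C_q$ at every point of every test problem.*

**Proof.** The right-hand side of (1) says that $G(x_0)^+\cap D^{s+}\ne\emptyset$, and this always implies the left-hand side.

Since $x_0\in S$, we have $C\subset G(x_0)$. Under the hypotheses of (b) it follows that $D\subset G(x_0)$, so (a) implies (b). Test problems satisfy these hypotheses with $C=C_q$, so (b) implies (c).

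Assume (c) and let $G$ satisfy (2). Consider the test problem with $X=G-\varepsilon q$ and the point $x_0=0\in X$. Then $G(x_0)=G$, so $x_0$ is a $(C_q,\varepsilon)$-proper solution, and (1) gives $G^+\cap D^{s+}\ne\emptyset$. $\square$

A sequence $(t^n)$ of finitely supported probability vectors is called *diffuse* if $t^n_\alpha\to0$ for each index $\alpha$. A *diffuse limit* of a family $(b_\alpha)$ is a norm limit of $\sum_\alpha t^n_\alpha b_\alpha$ along such a sequence.

**Lemma 3.2.** *Let $(b_\alpha,m_\alpha)_{\alpha<\omega_1}$ be a bounded biorthogonal system in a Banach space. If $(b_\alpha)$ has no diffuse limit, then the set $\Delta$ of Definition 2.3 is closed.*

**Proof.** Let $y\in\operatorname{cl}\Delta$, and write $y=\lim_n\sum t^n_\alpha b_\alpha$ with finitely supported probability vectors $t^n$. Only countably many indices occur, so we may assume that $t^n\to t$ pointwise. Put $s=1-\sum t_\alpha\ge0$.

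By dominated convergence, $\min\{t^n,t\}\to t$ in $\ell_1(\omega_1)$. Hence the finitely supported vectors $r^n=(t^n-t)^+$ tend to $0$ pointwise, $\|r^n\|_1\to s$, and
$$\sum r^n_\alpha b_\alpha\to y-\sum t_\alpha b_\alpha.$$
If $s>0$, the sequence $r^n/\|r^n\|_1$ gives a diffuse limit. Therefore $s=0$ and $y=\sum t_\alpha b_\alpha\in\Delta$. $\square$

**Theorem 3.3.** *Let $D_0$ be an ordering cone in a Banach space $Y$. Every ordering cone $D\subset D_0$ has the Kreps–Yan property if and only if $D_0$ contains no closed $\omega_1$-simplex.*

**Proof.** Suppose that $\Delta\subset D_0$ is a closed $\omega_1$-simplex. Put $D=\operatorname{cone}\Delta$ and
$$G=\{y\in Y:m_0(y)+m_\alpha(y)\ge0\text{ for all }\alpha<\omega_1\}.$$
Then (2) holds, and $b_0-\sum_{\alpha\in F}b_\alpha\in G$ for every finite $F\subset\omega_1\setminus\{0\}$. Thus each $\mu\in G^+$ satisfies $\mu(b_\alpha)\ge0$ and $\sum_{\alpha>0}\mu(b_\alpha)\le\mu(b_0)$. So $\mu$ vanishes at some $b_\alpha$, and $D$ fails the Kreps–Yan property.

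Conversely, suppose that $D\subset D_0$ and $G$ satisfy (2) and that $G^+\cap D^{s+}=\emptyset$. Fix $\mu\in D^{s+}$, and let
$$B=\{d\in D:\mu(d)=1\},\qquad M=\{m\in G^+:\|m\|\le1\}.$$
The set $B$ is closed and convex. The set $M$ is weak\* compact, and its elements are nonnegative on $B$. Moreover:

- (i) For each $b\in B$ there is $m\in M$ with $m(b)>0$, because $-b\notin G$.
- (ii) Every sequence $(m^k)$ in $M$ has a common zero in $B$, because otherwise $\sum2^{-k}m^k\in G^+\cap D^{s+}$.

*Step 1: a biorthogonal system in $B$.* We choose by recursion countable sets $M_\alpha\subset M$, points $b_\alpha\in B$ and functionals $u_\alpha,v_\alpha\in M$, for $\alpha<\omega_1$. At stage $\alpha$ consider the weak\* continuous map
$$r_\alpha:M\to\mathbb R^\alpha,\qquad r_\alpha(m)=(m(b_\beta))_{\beta<\alpha}.$$
Its range is separable and metrizable. So there is a countable set $M_\alpha\subset M$, containing $M_\beta\cup\{u_\beta,v_\beta\}$ for all $\beta<\alpha$, such that $r_\alpha(M_\alpha)$ is dense in $r_\alpha(M)$.

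By (ii), choose a common zero $b_\alpha\in B$ of $M_\alpha$. By (i), choose $u_\alpha\in M$ with $u_\alpha(b_\alpha)>0$. By compactness, there is $v_\alpha$ in the weak\* closure of $M_\alpha$ with $r_\alpha(v_\alpha)=r_\alpha(u_\alpha)$. Then $v_\alpha(b_\alpha)=0$.

The functionals $m_\alpha=(u_\alpha-v_\alpha)/u_\alpha(b_\alpha)$ satisfy $m_\alpha(b_\beta)=\delta_{\alpha\beta}$. For $\beta\le\alpha$ this follows from the choice of $v_\alpha$. For $\beta>\alpha$ it holds because $u_\alpha,v_\alpha\in M_\beta$.

*Step 2: there is no diffuse limit.* Suppose that $y_n=\sum t^n_\alpha b_\alpha\to y$ with $(t^n)$ diffuse. Then $y\in B$. We prove by induction on $\delta<\omega_1$ that
$$\lim_n\sum_{\alpha<\delta}t^n_\alpha m(b_\alpha)=0\quad\text{for all }m\in M.\tag{3}$$
The case $\delta=0$ is trivial, and the successor step follows from diffuseness.

Let $\delta$ be a limit ordinal and $N=\bigcup_{\beta<\delta}M_\beta$. If $m\in M_\beta$ with $\beta<\delta$, then $m(b_\alpha)=0$ for all $\alpha\ge\beta$, so $m(y)=0$ by (3) for $\beta$. Hence every element of the weak\* closure of $N$ vanishes at $y$.

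Each finite subset of $\delta$ is contained in some $\beta<\delta$, so $r_\delta(N)$ is dense in $r_\delta(M)$. Given $m\in M$, compactness therefore provides $m'$ in the weak\* closure of $N$ with $r_\delta(m')=r_\delta(m)$. Since $m$ and $m'$ are nonnegative on $B$,
$$0\le\sum_{\alpha<\delta}t^n_\alpha m(b_\alpha)\le m'(y_n)\to m'(y)=0.$$
This proves (3). Taking $\delta$ above the supports of all $t^n$, we get $m(y)=0$ for every $m\in M$, contrary to (i).

Finally, pass to an uncountable set of indices on which $\|b_\alpha\|$ and $\|m_\alpha\|$ are bounded. Lemma 3.2 gives a closed $\omega_1$-simplex contained in $B\subset D_0$. $\square$

**Remark 3.4.** (a) If $D^+$ has interior points for the weak\* topology, or even for the Mackey topology, then $D$ has a weakly compact base. By Remark 2.4(b), it then contains no closed $\omega_1$-simplex. So, for Banach spaces and generating sets $C$, Theorem 3.3 and Lemma 3.1 contain [13, Theorem 3.2 and Corollary 3.6]. They also contain the result of [23] for weakly Lindelöf Banach spaces.

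(b) The first part of the proof adapts the idea of [17, Example 2.1]. The new part is the converse. Step 2 is reminiscent of Baturov's theorem [2] that non-Lindelöf sets of continuous functions on a compact space have uncountable closed discrete subsets in the pointwise topology. Here convex combinations must also be controlled, and this is where positivity is used.

Outside Banach spaces we use the following theorem of Bessaga, Pełczyński and Rolewicz [4, 5]. Every non-normable Fréchet space has a closed subspace isomorphic either to $\mathbb R^{\mathbb N}$ or to a nuclear Köthe space with a continuous norm. A space of the second kind can be written as
$$\Lambda=\Big\{y\in\mathbb R^{\mathbb N}:\sum_ja_k(j)|y_j|<\infty\text{ for all }k\Big\},$$
where $0<a_k\le a_{k+1}$ and $\lim_ja_k(j)/a_{k+1}(j)=0$ for each $k$.

**Lemma 3.5.** *Every non-normable Fréchet space contains an ordering cone without the Kreps–Yan property.*

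**Proof.** By the Hahn–Banach theorem, it suffices to find such a cone in $\Lambda$ and in $\mathbb R^{\mathbb N}$.

In $\Lambda$, let $D$ be the cone of nonnegative sequences. The weight $a_1$ defines an element of $D^{s+}$. Split $\mathbb N$ into infinite sets $A_1,A_2,\dots$ and put
$$G=\Big\{y\in\Lambda:\sum_{j\in A_k}a_{k+1}(j)y_j\ge0\text{ for all }k\Big\}.$$
Then (2) holds. Let $\mu\in G^+$. By continuity, there are $c$ and $k$ with $|\mu(e_j)|\le c\,a_k(j)$ for all unit vectors $e_j$. For $i,j\in A_k$, both vectors $\pm\big(e_i/a_{k+1}(i)-e_j/a_{k+1}(j)\big)$ belong to $G$. So $\mu(e_j)/a_{k+1}(j)$ is constant on $A_k$. It tends to zero, hence it is zero, and $\mu\notin D^{s+}$.

Write the points of $\mathbb R^{\mathbb N}$ as $(t,(x_k)_{k\ge1},(w_k)_{k\ge1})$. Let $D$ be defined by
$$0\le x_k\le t,\qquad w_1\ge k(t-x_k),\qquad w_k\ge0,\qquad w_k^2\le tw_{k+1}\qquad(k\ge1).$$
This is a closed convex cone on which $t$ is strictly positive. Let $G$ be given by $x_k\ge0$ for all $k$. A point of $D$ with all $x_k=0$ has $w_1\ge kt$ for every $k$, so it is zero. Thus (2) holds.

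Each $\mu\in G^+$ is a linear combination of $x_1,\dots,x_n$ for some $n$. It vanishes at the point of $D$ with $t=1$, $x_k=0$ for $k\le n$, $x_k=1$ for $k>n$, $w_1=n$ and $w_{k+1}=w_k^2$. $\square$

**Theorem 3.6.** *For a Fréchet space $Y$ the following are equivalent.*

(a) *For every ordering cone $D$, statement (1) holds whenever $C$ generates $D$, $\varepsilon\ge0$, $x_0\in S$ and $f-f(x_0)$ is nearly $(C,\varepsilon)$-subconvexlike on $S$.*

(b) *For every ordering cone $D$, each Benson proper minimal point of a closed convex subset of $Y$ minimizes some $\mu\in D^{s+}$ on that set.*

(c) *Every ordering cone in $Y$ has the Kreps–Yan property.*

(d) *$Y$ is normable and contains no closed $\omega_1$-simplex.*

**Proof.** Lemma 3.1 gives the equivalence of (a), (b) and (c). By Lemma 3.5, (c) implies that $Y$ is normable. For normable $Y$, statements (c) and (d) are equivalent by Theorem 3.3 and Remark 2.4(a). $\square$

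## 4. Multipliers and proper saddle points

For $\mu\in D^{s+}$, the set-valued Lagrangian of [13] is $\Phi(x,\lambda)=f(x)+\lambda(g(x))B_\mu$. A pair $(x_0,\lambda)\in X\times K^+$ is a *proper $\eta$-saddle point* of $\Phi$ with respect to $C_\mu$ if
$$\operatorname{cl}\operatorname{cone}\big(\Phi(X,\lambda)+C_\mu(\eta)-\Phi(x_0,\lambda)\big)\cap(-D)=\{0\},\tag{4}$$
$$\big(\Phi(x_0,K^+)-\Phi(x_0,\lambda)\big)\cap C_\mu(\eta)=\emptyset.\tag{5}$$
The proof of the next theorem follows [13, Theorems 3.8 and 4.10], with Lemma 3.1 in place of the hypothesis on $D^+$.

**Theorem 4.1.** *Let $D$ have the Kreps–Yan property, let $C$ generate $D$, and let $\varepsilon\ge0$ and $x_0\in S$. Suppose that the Slater condition holds and that the cones $G(x_0)$ and*
$$H=\operatorname{cl}\operatorname{cone}\big((f-f(x_0),g)(X)+C(\varepsilon)\times K\big)$$
*are convex. Then $x_0\in\operatorname{Be}(f,S,C,\varepsilon)$ if and only if there are $\mu\in D^{s+}$ and $\lambda\in K^+$ such that*
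$$\mu(f(x))+\lambda(g(x))\ge\mu(f(x_0))-\varepsilon\tau_C(\mu)\quad\text{for all }x\in X.\tag{6}$$
*In that case, with $\eta=\varepsilon\tau_C(\mu)$, we have $-\eta\le\lambda(g(x_0))\le0$, and $(x_0,\lambda)$ is a proper $\eta$-saddle point of $\Phi$ with respect to $C_\mu$.*

**Proof.** Since $\lambda\circ g\le0$ on $S$, condition (6) implies the right-hand side of (1). So it is sufficient.

Let $x_0\in\operatorname{Be}(f,S,C,\varepsilon)$, and take $\mu\in G(x_0)^+\cap D^{s+}$ by Lemma 3.1. The open convex set $U=\{\mu<0\}\times(-\operatorname{int}K)$ does not meet $H$. Otherwise there would be $x\in X$ and $c\in C(\varepsilon)$ with $g(x)\in-K$ and $\mu(f(x)+c-f(x_0))<0$.

So some $(\nu,\lambda)\in Y^*\times Z^*$ is nonnegative on $H$ and negative on $U$. Negativity on $U$ gives $\lambda\in K^+$ and $\nu=s\mu$ with $s\ge0$. If $s=0$, then $\lambda\circ g\ge0$ on $X$ and $\lambda<0$ on $-\operatorname{int}K$, contrary to the Slater condition. We may thus take $s=1$, and (6) follows.

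Taking $x=x_0$ in (6) gives the lower bound on $\lambda(g(x_0))$. On $\Phi(x,\lambda')$ the functional $\mu$ has the constant value $\mu(f(x))+\lambda'(g(x))$, and $\mu>\eta$ on $C_\mu(\eta)$. By (6), $\mu$ is nonnegative on the closed cone in (4), which proves (4). On $\Phi(x_0,K^+)-\Phi(x_0,\lambda)$ we have $\mu\le-\lambda(g(x_0))\le\eta$, which proves (5). $\square$

Test problems with $C=C_q$ satisfy the convexity and Slater hypotheses above, and (6) implies the right-hand side of (1). Lemma 3.1 and Theorem 3.6 therefore give the following.

**Corollary 4.2.** *Let $Y$ be a Fréchet space. The multiplier rule (6) characterizes the $(C,\varepsilon)$-proper solutions for all ordering cones in $Y$, under the remaining hypotheses of Theorem 4.1, if and only if $Y$ is normable and contains no closed $\omega_1$-simplex.*

## 5. Corson's property (C)

From now on $Y$ is a Banach space. By Remark 2.4(b), property (C) implies the conditions of Theorem 3.6. For two large classes of spaces the converse holds in ZFC.

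**Corollary 5.1.** *Suppose that $Y$ has a Markushevich basis, or that $Y=E^*$ with $E$ separable. Then the conditions of Theorem 3.6 hold if and only if $Y$ has (C). In the second case they hold if and only if $E$ does not contain $\ell_1$.*

**Proof.** Let $(e_i,e_i^*)$ be a Markushevich basis of $Y$. If each $\varphi\in Y^*$ vanishes at all but countably many $e_i$, then $Y$ is weakly Lindelöf determined and has (C) (see [14, 26]). Otherwise, after rescaling, there are $\varphi\in Y^*$ and a bounded subsystem of size $\aleph_1$ with $\varphi(e_i)=1$. A diffuse limit $y$ of this subsystem would have $\varphi(y)=1$ and $e^*_i(y)=0$ for all $i$, which is impossible. So Lemma 3.2 gives a closed $\omega_1$-simplex.

Let $Y=E^*$ with $E$ separable. If $E$ does not contain $\ell_1$, the ball of $E^{**}$ is weak\* angelic [7, 21], and so $Y$ has (C) [22]. If $E$ contains $\ell_1$, then $\ell_\infty$ is a quotient of $Y$. A copy of $\ell_1(\omega_1)$ in $\ell_\infty$ lifts to $Y$ and gives a closed $\omega_1$-simplex. $\square$

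For general spaces we start from a weaker structure. A *triangular system* is a bounded family $(x_\alpha,\varphi_\alpha)_{\alpha<\omega_1}$ in $Y\times Y^*$ such that
$$\varphi_\beta(x_\alpha)=0\quad(\alpha<\beta),\qquad\varphi_\beta(x_\alpha)\ge1\quad(\alpha\ge\beta).\tag{7}$$
The next lemma is essentially due to Pol [22].

**Lemma 5.2.** *A Banach space without (C) has a triangular system.*

**Proof.** Call a family of nonempty closed convex sets *admissible* if it is closed under countable intersections and has empty intersection. By hypothesis there is an admissible family $\mathcal Q_0$. If a closed ball meets every member of an admissible family, then the traces on that ball form another admissible family.

We claim that, for some admissible $\mathcal Q$ and some $r>0$, every closed ball of radius $r$ misses a member of $\mathcal Q$. Otherwise we could choose successively closed balls $U_n$ of radius $2^{-n}$ such that $U_1\cap\dots\cap U_n$ meets every member of $\mathcal Q_0$. Their centres would converge to a point of $\bigcap\mathcal Q_0$.

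It follows that each separable subspace is at distance at least $r$ from some member of $\mathcal Q$. At stage $\beta$, choose $Q_\beta\in\mathcal Q$ contained in all earlier $Q_\alpha$ and at distance at least $r$ from $\operatorname{span}\{x_\alpha:\alpha<\beta\}$. Choose $x_\beta\in Q_\beta$. By separation, there is $\varphi_\beta$ of norm at most $1/r$ that vanishes on this span and is at least $1$ on $Q_\beta$. Finally, pass to an uncountable set of indices on which $\|x_\beta\|$ is bounded. $\square$

For a real function $h$ on a set of ordinals, let $\operatorname{Var}h$ be the supremum of $\sum|h(\beta_i)-h(\beta_{i+1})|$ over all finite increasing sequences $(\beta_i)$. Given a triangular system and $y\in Y$, write $\hat y(\beta)=\varphi_\beta(y)$.

**Lemma 5.3.** *If $Y$ has a triangular system with $\operatorname{Var}\hat x_\alpha<\infty$ for all $\alpha$, then $Y$ contains a closed $\omega_1$-simplex.*

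**Proof.** For each limit ordinal $\alpha$ there is $\beta(\alpha)<\alpha$ such that $\hat x_\alpha$ has variation at most $1/10$ on $[\beta(\alpha),\alpha)$. By the pressing down lemma, $\beta(\alpha)$ has a constant value $\beta^*$ on an uncountable set $A$. Choose ordinals $\gamma_\xi>\beta^*$ and $\alpha_\xi\in A$ with $\gamma_\xi<\alpha_\xi<\gamma_\zeta$ whenever $\xi<\zeta<\omega_1$. Replace $\varphi_\xi$ by $\varphi_{\gamma_\xi}$ and $x_\xi$ by $x_{\alpha_\xi}/\varphi_{\gamma_\xi}(x_{\alpha_\xi})$. The new family is bounded, say $\|x_\alpha\|\le\rho$, and
$$\hat x_\alpha=\mathbf 1_{[0,\alpha]}+e_\alpha,\qquad e_\alpha=0\text{ on }[\alpha,\omega_1),\qquad\operatorname{Var}e_\alpha\le\tfrac1{10}.$$

Put $m_\beta=\varphi_\beta-\varphi_{\beta+1}$ and $a_{\alpha\beta}=e_\alpha(\beta)-e_\alpha(\beta+1)$. Then $m_\beta(x_\alpha)=\delta_{\alpha\beta}+a_{\alpha\beta}$, where $a_{\alpha\beta}=0$ for $\beta\ge\alpha$ and $\sum_\beta|a_{\alpha\beta}|\le1/10$. Define recursively
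$$b_\alpha=x_\alpha-\sum_{\beta<\alpha}a_{\alpha\beta}b_\beta.$$
By induction, $\|b_\alpha\|\le2\rho$, $m_\beta(b_\alpha)=\delta_{\alpha\beta}$, $\operatorname{Var}\hat b_\alpha\le2$ and
$$\operatorname{Var}\big(\hat b_\alpha-\mathbf 1_{[0,\alpha]}\big)\le\tfrac1{10}+\tfrac2{10}=\tfrac3{10}.\tag{8}$$

By Lemma 3.2, it remains to exclude a diffuse limit $y=\lim y_n$, where $y_n=\sum t_\alpha^nb_\alpha$. Put $h_n=\sum t^n_\alpha\mathbf 1_{[0,\alpha]}$. These functions all vanish beyond some countable ordinal, so we may assume that $h_n\to h$ pointwise. The function $h$ is nonincreasing and eventually zero, and $h(0)=1$. By diffuseness, $h(\beta)=h(\beta+1)$ for all $\beta$.

For a limit ordinal $\delta$ and a function $k$ of finite variation, let $j_\delta(k)=\lim_{\beta\uparrow\delta}k(\beta)-k(\delta)$. Then $\sum_\delta|j_\delta(k)|\le\operatorname{Var}k$. Transfinite induction gives $h(0)-h(\beta)=\sum_{\delta\le\beta}j_\delta(h)$, and hence $\sum_\delta j_\delta(h)=1$.

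By (8), $\operatorname{Var}(\hat y_n-h_n)\le3/10$, and so $\operatorname{Var}(\hat y-h)\le3/10$. Also $j_\delta(h_n)=0$ for all $\delta$, so $\sum_\delta|j_\delta(\hat y_n)|\le3/10$. Since $\hat y_n\to\hat y$ uniformly, we have $j_\delta(\hat y_n)\to j_\delta(\hat y)$ for each $\delta$, and therefore $\sum_\delta|j_\delta(\hat y)|\le3/10$. Consequently
$$1=\sum_\delta j_\delta(h)\le\sum_\delta|j_\delta(\hat y)|+\operatorname{Var}(\hat y-h)\le\tfrac35,$$
a contradiction. $\square$

**Remark 5.4.** Lemma 5.3 applies to $C[0,\omega_1]$, with $x_\alpha=\mathbf 1_{[0,\alpha]}$ and the point evaluations. This space does not contain $\ell_1$. So the closed simplices in Theorem 3.6(d) cannot be replaced by subspaces isomorphic to $\ell_1(\omega_1)$.

Recall that PFA provides, for every proper poset and every family of $\aleph_1$ dense subsets, a filter meeting all of them. It is consistent relative to a supercompact cardinal (see [16]). We use it to obtain finite variation. The maximal filter and the side conditions in the proof follow the method of Balogh [1] (see also [20]).

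**Theorem 5.5.** *Assume PFA. Then a Banach space fails (C) if and only if it contains a closed $\omega_1$-simplex. Hence a Fréchet space satisfies the conditions of Theorem 3.6 if and only if it is normable and has (C).*

**Proof.** By Remark 2.4(b), only one implication needs proof. Let $Y$ fail (C), and take a triangular system with $\|\varphi_\beta\|\le R$.

Let $\Omega_\beta$ be the nonempty set of all functionals of norm at most $R$ that satisfy (7) for the index $\beta$. Its elements are said to have *level* $\beta$. Give $\Omega=\bigcup_{\beta<\omega_1}\Omega_\beta$ the weak\* topology. Each set $\bigcup_{\gamma\le\beta}\Omega_\gamma$ is compact: any net in it has a subnet along which both the functionals and their levels converge, and (7) passes to the limit. So countable subsets of $\Omega$ have compact closure in $\Omega$.

*Step 1: a filter.* Call a subset of $\Omega$ *$\omega$-closed* if it contains the closures of its countable subsets. Let $\mathcal F$ be a maximal filter of $\omega$-closed sets that contains the closed sets $\{\psi\in\Omega:\psi(x_\alpha)=0\}$, $\alpha<\omega_1$. Call $A\subset\Omega$ *large* if it meets every member of $\mathcal F$. The union $A^\omega$ of the closures of the countable subsets of $A$ is $\omega$-closed. By maximality, $A^\omega\in\mathcal F$ when $A$ is large.

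Fix a sufficiently large regular cardinal $\chi$. A *model* is a countable $N\prec H(\chi)$ that contains $(x_\alpha)$, the space $\Omega$ and $\mathcal F$ as elements. By compactness, the set
$$\operatorname{Tr}N=\bigcap\{\operatorname{cl}(F\cap N):F\in\mathcal F\cap N\}$$
is nonempty. It is contained in every $F\in\mathcal F\cap N$. For $\psi\in\operatorname{Tr}N$ and $A\in N$ with $A\subset\Omega$, we have:

- (T1) $\psi(x_\alpha)=0$ for all $\alpha\in N\cap\omega_1$.
- (T2) If $\psi\in A$, then $A$ is large. Otherwise some $F\in\mathcal F\cap N$ would miss $A$.
- (T3) If $A$ is large, then $\psi\in\operatorname{cl}(A\cap N)$. Indeed, $A^\omega\in\mathcal F\cap N$, and $A^\omega\cap N\subset\operatorname{cl}(A\cap N)$ by elementarity.

*Step 2: the poset.* A condition $p\in\mathbb P$ consists of a finite sequence of pairs $(N_i,\psi_i)_{1\le i\le k}$ and a finite partial function $v_p$ from $\omega_1$ to $\mathbb N$. We require that each $N_i$ is a model, that $\psi_i\in\operatorname{Tr}N_i$, that $(N_i,\psi_i)\in N_{i+1}$ for $i<k$, and that, with $\psi_{k+1}=0$,
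$$\sum_{i=1}^k|\psi_i(x_\alpha)-\psi_{i+1}(x_\alpha)|<v_p(\alpha)\quad\text{for all }\alpha\in\operatorname{dom}v_p.\tag{9}$$
An extension of $p$ contains all pairs of $p$ and extends $v_p$.

Any $\alpha$ can be added to $\operatorname{dom}v_p$, by giving it a large value. By (T1), any pair $(N,\psi)$ with $p\in N$ and $\psi\in\operatorname{Tr}N$ can be appended to $p$ without changing the sums in (9).

*Step 3: $\mathbb P$ is proper.* Let $N^*$ be a countable elementary submodel of a much larger $H(\chi')$ containing all these objects, and let $p\in\mathbb P\cap N^*$. Put $N=N^*\cap H(\chi)$, choose $\psi\in\operatorname{Tr}N$, and append $(N,\psi)$ to $p$. We show that the resulting condition is $(N^*,\mathbb P)$-generic.

Let $q$ extend it, and let $\mathcal D\in N^*$ be dense. We may assume that $q\in\mathcal D$. The sequence of $q$ consists of an initial part $\sigma\in N$, followed by pairs $(N_1,\psi_1),\dots,(N_n,\psi_n)$ with $(N_1,\psi_1)=(N,\psi)$.

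Let $T_n$ be the set of all $(h_1,\dots,h_n)\in\Omega^n$ for which some $r\in\mathcal D$ has $v_r\supset v_q\cap N$ and has as its sequence $\sigma$ followed by $n$ pairs with functionals $h_1,\dots,h_n$. For $i=n,\dots,1$ put
$$T_{i-1}=\{s\in\Omega^{i-1}:\{h:(s,h)\in T_i\}\text{ is large}\}.$$
All these sets belong to $N$, and $(\psi_1,\dots,\psi_n)\in T_n$. The set $\{h:(\psi_1,\dots,\psi_{i-1},h)\in T_i\}$ belongs to $N_i$. So (T2) and downward induction show that the empty sequence belongs to $T_0$.

Given $\eta>0$, use (T3) to choose successively $h_1,\dots,h_n\in N$ with $(h_1,\dots,h_i)\in T_i$ and
$$|h_i(x_\alpha)-\psi(x_\alpha)|<\eta\quad\text{for all }\alpha\in\operatorname{dom}v_q.$$
By elementarity, some $r\in\mathcal D\cap N^*$ witnesses that $(h_1,\dots,h_n)\in T_n$. Then $r\in N$. Append $(N_1,\psi_1),\dots,(N_n,\psi_n)$ to the sequence of $r$, and take $v_r\cup v_q$, which is a function.

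For $\alpha\in\operatorname{dom}v_r$, the sum in (9) is the same as for $r$, by (T1). For $\alpha\in\operatorname{dom}v_q$, it exceeds the sum for $q$ by at most $2n\eta$. So for small $\eta$ we obtain a common extension of $q$ and $r$. This proves properness.

*Step 4: conclusion.* By PFA and Step 2, there is a filter in $\mathbb P$ in which every $\alpha<\omega_1$ receives a bound $v(\alpha)$ and functionals of arbitrarily high level occur. By (T1), levels increase strictly along each condition. We thus get an uncountable set $A\subset\omega_1$ and functionals $\psi_\beta\in\Omega_\beta$, $\beta\in A$, such that $\beta\mapsto\psi_\beta(x_\alpha)$ has variation at most $v(\alpha)$ on $A$. Lemma 5.3 applies to $(x_\beta,\psi_\beta)_{\beta\in A}$. $\square$

We now show that Theorem 5.5 cannot be proved in ZFC. We force with finite-dimensional norms, as López-Abad and Todorcevic do in [19]. Our conditions carry two further requirements. The first destroys (C). The second keeps enough freedom in the separating functionals to destroy biorthogonal systems.

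For a finite set $I\subset\omega_1$, let $E_I=\operatorname{span}\{e_\alpha:\alpha\in I\}\subset c_{00}(\omega_1)$. Consider triples $p=(I,\|\cdot\|_p,\Pi_p)$ of the following kind. The norm $\|\cdot\|_p$ on $E_I$ has as unit ball a polytope with rational vertices. The set $\Pi_p$ is a finite set of *promises* $(u,\gamma,\theta)$, where $u\in E_I$ is a rational vector, $\gamma\in I$, and $\theta>0$ is rational. For $\beta<\omega_1$ define the convex set
$$W_p(\beta)=\{h\in E_I^*:\ \|h\|_p<1,\ \ h(e_\alpha)=0\text{ for }\alpha\in I\cap\beta,\ \ h(e_\alpha)>1\text{ for }\alpha\in I\setminus\beta\}.$$
The poset $\mathbb S$ consists of the triples such that:

- (S1) $W_p(\beta)\ne\emptyset$ for all $\beta<\omega_1$.
- (S2) For each $(u,\gamma,\theta)\in\Pi_p$ and each $\beta\le\gamma$, there are *witnesses* $h,h'\in W_p(\beta)$ with $\|h-h'\|_p\le\theta\le(h-h')(u)$.

An extension enlarges $I$ and $\Pi_p$ and extends the norm. Two kinds of extension are available.

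- (E1) Any $\xi\notin I$ can be added to $I$. Put $\|x+te_\xi\|=\|x\|_p+3|t|$, and extend each $h\in W_p(\beta)$ by $h(e_\xi)=2$ if $\xi\ge\beta$ and by $h(e_\xi)=0$ otherwise.
- (E2) If $\gamma\in I$ and $u\in E_I$ is rational with $\operatorname{dist}_p(u,E_{I\cap\gamma})\ge1$, then $(u,\gamma,\theta)$ can be added to $\Pi_p$ for small rational $\theta$. Indeed, take a functional $k$ of norm one with $k=0$ on $E_{I\cap\gamma}$ and $k(u)\ge1$. Choose a point $h$ in each of the finitely many sets $W_p(\beta)$, $\beta\le\gamma$. Then $h+\theta k$ and $h$ are witnesses for small $\theta$.

Call $p_0,\dots,p_n$ *aligned* if their index sets are $I_i=R\cup J_i$, with $R<J_0<\dots<J_n$ and $J_i\neq\emptyset$, and there are increasing bijections $I_0\to I_i$ that carry $p_0$ onto $p_i$.

**Lemma 5.6.** *Let $p_0,\dots,p_n$ be aligned.*

(a) *They have a common extension.*

(b) *Let $(u,\gamma,\theta)\in\Pi_{p_0}$ with $\gamma\in J_0$. Let $v\in E_{I_0}$ be rational, with $\|v-u\|_{p_0}\le1/2$ and $\|v\|_{p_0}\le\rho$, and let $v_i$ be its copy in $E_{I_i}$. Let $L\ge\max\{2\rho,8\rho/\theta\}$ be an integer. Suppose that $n$ is even and that $\kappa=(1+L)\rho/n$ satisfies $8\kappa\le\min\{1,\theta'\}$ for all $(u',\gamma',\theta')\in\Pi_{p_0}$. Then some common extension $q$ satisfies*
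$$\Big\|v_0-\sum_{i=1}^nc_iv_i\Big\|_q\le1,\qquad\text{where }c_i=\frac{1+(-1)^iL}{n}.$$

**Proof.** We prove (b). Put $z=v_0-\sum c_iv_i$, $I_q=\bigcup I_i$ and $\Pi_q=\bigcup\Pi_{p_i}$. Let the unit ball of $q$ be the convex hull of $\pm z$ and the unit balls of the $p_i$.

Identify each $E_{I_i}$ with $E_{I_0}$. A functional on $E_{I_q}$ is then a tuple $\mathbf h=(h_0,\dots,h_n)$ of functionals that agree on $E_R$, and
$$\|\mathbf h\|_q=\max\{\|h_0\|,\dots,\|h_n\|,|\mathbf h(z)|\}.\tag{10}$$
Since $\sum c_i=1$, constant tuples vanish at $z$. Hence $\|\cdot\|_q$ extends each $\|\cdot\|_{p_i}$. Constant tuples also give (S1) and (S2) for every $\beta$ with $I_q\cap\beta\subset R$.

For the remaining $\beta$ we use the promise $(u,\gamma,\theta)$. Let $W=W_{p_0}(\min J_0)$, and write witnesses for this promise in $W$ as $w+d$ and $w-d$. Then $\|d\|\le\theta/2\le d(u)$, so $d(v)\ge\theta/4$. For $|a|\le\rho$ put
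$$w_i(a)=w+(-1)^i\,\frac{a-w(v)}{L\,d(v)}\,d.$$
The coefficient of $d$ has modulus at most $8\rho/(L\theta)\le1$, so $w_i(a)\in W$. Direct computation gives
$$c_iw_i(a)(v)+c_{i+1}w_{i+1}(a)(v)=\frac{2a}n,\qquad\|w_i(a)-w_i(a')\|\le\frac{2|a-a'|}L.\tag{11}$$

Fix $\beta$ with $I_q\cap\beta\not\subset R$, and let $k$ be the largest index with $J_k\cap\beta\ne\emptyset$. For $h\in W_{p_k}(\beta)$, let $\mathbf H(h)$ be the tuple with entries
$$h_i=0\ \ (i<k),\qquad h_k=h,\qquad h_i=w_i(a)\ \ (i>k),$$
where $a=h(v)$ if $k=0$, and $a=0$ if $k\ge1$. All entries vanish on $E_R$.

If $k=0$, then $\mathbf H(h)(z)=0$ by (11). If $k\ge1$, the terms with $i>k$ cancel in consecutive pairs, with at most one left over. Each term $c_ih_i(v)$ has modulus at most $\kappa$, so $|\mathbf H(h)(z)|\le2\kappa$. In both cases, if one entry with index $j>k$ is replaced by another element of $W$, the value at $z$ has modulus at most $4\kappa<1$. By (10), all these tuples lie in $W_q(\beta)$. This proves (S1). Moreover, the values at $z$ of any two of these tuples differ by at most $8\kappa$.

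To prove (S2), let $(u',\gamma',\theta')\in\Pi_{p_j}$ with $\gamma'\ge\beta$. Then $j\ge k$. Let $h,h'\in W_{p_j}(\beta)$ be witnesses in $p_j$.

- If $j=k$, take $\mathbf H(h)$ and $\mathbf H(h')$. By (11), their entries with $i>k$ differ in norm by at most $2\rho\theta'/L\le\theta'$.
- If $j>k$, then $W_{p_j}(\beta)=W$. Take any tuple $\mathbf H(h'')$, and replace its $j$th entry by $h$ and by $h'$, respectively.

In both cases, (10) and $8\kappa\le\theta'$ show that the two tuples are witnesses in $q$.

Part (a) follows by the same construction, with $z=0$ and with every $w_i(a)$ replaced by one fixed element of $W$. $\square$

**Theorem 5.7.** *The poset $\mathbb S$ is ccc, and it forces the existence of a Banach space that fails (C) and has no uncountable biorthogonal system. In particular, it is consistent with ZFC that a Banach space without (C) satisfies the conditions of Theorem 3.6.*

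**Proof.** There are only countably many conditions up to increasing bijections of the index sets. By the $\Delta$-system lemma, every uncountable set of conditions contains an uncountable aligned family. So $\mathbb S$ is ccc by Lemma 5.6(a), and it preserves $\omega_1$.

By (E1), the polytopes in a generic filter define a norm on $c_{00}(\omega_1)$. Let $Y$ be the completion, and put
$$Y_\beta=\operatorname{cl}\operatorname{span}\{e_\alpha:\alpha<\beta\},\qquad Q_\beta=\operatorname{cl}\operatorname{conv}\{e_\alpha:\alpha\ge\beta\}.$$
By (S1), $\operatorname{dist}(Y_\beta,Q_\beta)\ge1$. Since $Y=\bigcup_{\beta<\omega_1}Y_\beta$, the sets $Q_\beta$ have empty intersection. Any countably many of them meet, so $Y$ fails (C).

Suppose that $(y_\gamma,m_\gamma)_{\gamma<\omega_1}$ is a biorthogonal system in $Y$. After rescaling and thinning, we may assume that $\|m_\gamma\|=1/4$ and $\|y_\gamma\|\le\rho-1$ for some integer $\rho$. The points $y_\gamma$ are then $4$-separated. Each $Y_\beta$ is separable, so only countably many of them lie within distance $3/2$ of $Y_\beta$. Thinning and reindexing, we may assume that $\operatorname{dist}(y_\gamma,Y_\gamma)\ge3/2$ for all $\gamma$.

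Choose rational vectors $u_\gamma\in c_{00}(\omega_1)$ with $\|u_\gamma-y_\gamma\|\le1/4$. Then $\operatorname{dist}(u_\gamma,Y_\gamma)\ge1$. By (E1), (E2) and genericity, some condition in the filter contains a promise $(u_\gamma,\gamma,\theta_\gamma)$. On an uncountable set $\Gamma$, the number $\theta_\gamma$ has a constant value $\theta$.

Fix an integer $L\ge\max\{2\rho,8\rho/\theta\}$. Then choose rational vectors $v_\gamma\in c_{00}(\omega_1)$ with
$$\|v_\gamma-y_\gamma\|\le\frac1{4(L+2)}.$$
They satisfy $\|v_\gamma-u_\gamma\|\le1/2$ and $\|v_\gamma\|\le\rho$.

Return to the ground model, and let $p^*$ force all of the above and decide $\rho$, $\theta$ and $L$. For uncountably many $\gamma$ there is an extension $p_\gamma$ of $p^*$ that forces $\gamma\in\Gamma$, decides $u_\gamma$ and $v_\gamma$, has their supports in its index set, and contains the promise $(u_\gamma,\gamma,\theta)$. Pass to an uncountable aligned subfamily in which $\gamma\notin R$ and the increasing bijections also match the triples $(u_\gamma,v_\gamma,\gamma)$.

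For a sufficiently large even $n$, Lemma 5.6(b) gives a common extension of $p_{\gamma_0},\dots,p_{\gamma_n}$ that forces $\|v_{\gamma_0}-\sum c_iv_{\gamma_i}\|\le1$. Since $\sum|c_i|\le L+1$, it also forces
$$1=m_{\gamma_0}\Big(y_{\gamma_0}-\sum_{i=1}^nc_iy_{\gamma_i}\Big)\le\frac14\Big(1+\frac14\Big),$$
which is impossible. So $Y$ has no uncountable biorthogonal system, and hence no closed $\omega_1$-simplex. $\square$

**Remark 5.8.** (a) Martínez-Cervantes and Poveda [20] proved under PFA that (C) is equivalent to countable tightness of the dual ball. Todorcevic [25] proved, from consequences of PFA, that every nonseparable Banach space has an uncountable biorthogonal system. Neither result provides a closed $\omega_1$-simplex. For instance, $\ell_2(\omega_1)$ has an uncountable biorthogonal system but contains no such simplex.

(b) The classical nonseparable spaces without uncountable biorthogonal systems, due to Kunen and to Shelah, have property (C) (see [11, 14]). So they cannot replace the space of Theorem 5.7.

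## 6. Conclusions

We have studied linear scalarization of exact and approximate Benson proper solutions of nearly subconvexlike problems, for closed convex cones with a strictly positive functional and approximation sets that generate the cone. In a Fréchet space, the scalarization theorem holds for all such data, with the error obtained in [13], exactly when the space is normable and contains no closed $\omega_1$-simplex. Under the hypotheses of Section 4, the same condition characterizes the multiplier rule and is sufficient for the proper saddle point theorem.

For Banach spaces this condition follows from Corson's property (C). It is equivalent to (C) for spaces with a Markushevich basis and for duals of separable spaces. Whether it is equivalent to (C) for all Banach spaces is independent of ZFC, provided that PFA is consistent.

Theorem 3.3 concerns a cone together with all its closed convex subcones. A single cone may have the Kreps–Yan property and still contain a closed $\omega_1$-simplex, as the natural cone of $\ell_\infty$ does. Rokhlin's problem [23] of describing the Banach lattices whose natural cone has this property is not settled here.

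## References

[1] Z. Balogh, On compact Hausdorff spaces of countable tightness, Proc. Amer. Math. Soc. 105 (1989) 755–764.

[2] D.P. Baturov, Subspaces of function spaces, Vestnik Moskov. Univ. Ser. I Mat. Mekh. (1987), no. 4, 66–69.

[3] H.P. Benson, An improved definition of proper efficiency for vector maximization with respect to cones, J. Math. Anal. Appl. 71 (1979) 232–241.

[4] C. Bessaga, A. Pełczyński, On a class of $B_0$-spaces, Bull. Acad. Polon. Sci. Cl. III 5 (1957) 375–377.

[5] C. Bessaga, A. Pełczyński, S. Rolewicz, On diametral approximative dimension and linear homogeneity of F-spaces, Bull. Acad. Polon. Sci. 9 (1961) 677–683.

[6] J. Borwein, Proper efficient points for maximizations with respect to cones, SIAM J. Control Optim. 15 (1977) 57–63.

[7] J. Bourgain, D.H. Fremlin, M. Talagrand, Pointwise compact sets of Baire-measurable functions, Amer. J. Math. 100 (1978) 845–886.

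[8] H.H. Corson, The weak topology of a Banach space, Trans. Amer. Math. Soc. 101 (1961) 1–15.

[9] Y. Gao, X. Yang, K.L. Teo, Optimality conditions for approximate solutions of vector optimization problems, J. Ind. Manag. Optim. 7 (2011) 483–496.

[10] F. García-Castaño, M.A. Melguizo-Padial, G. Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, arXiv:2401.07352.

[11] A.S. Granero, M. Jiménez Sevilla, A. Montesinos, J.P. Moreno, A. Plichko, On the Kunen–Shelah properties in Banach spaces, Studia Math. 157 (2003) 97–120.

[12] C. Günther, B. Khazayel, R. Strugariu, C. Tammer, Bishop–Phelps type scalarization for vector optimization in real topological-linear spaces, arXiv:2410.10026.

[13] C. Gutiérrez, L. Huerga, V. Novo, Scalarization and saddle points of approximate proper solutions in nearly subconvexlike vector optimization problems, J. Math. Anal. Appl. 389 (2012) 1046–1058.

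[14] P. Hájek, V. Montesinos Santalucía, J. Vanderwerff, V. Zizler, Biorthogonal Systems in Banach Spaces, Springer, New York, 2008.

[15] J. Jahn, Vector Optimization: Theory, Applications, and Extensions, Springer, Berlin, 2004.

[16] T. Jech, Set Theory, third ed., Springer, Berlin, 2003.

[17] E. Jouini, C. Napp, W. Schachermayer, Arbitrage and state price deflators in a general intertemporal framework, J. Math. Econom. 41 (2005) 722–734.

[18] D.M. Kreps, Arbitrage and equilibrium in economies with infinitely many commodities, J. Math. Econom. 8 (1981) 15–35.

[19] J. López-Abad, S. Todorcevic, Generic Banach spaces and generic simplexes, J. Funct. Anal. 261 (2011) 300–386.

[20] G. Martínez-Cervantes, A. Poveda, On the property (C) of Corson and other sequential properties of Banach spaces, arXiv:2303.02122.

[21] E. Odell, H.P. Rosenthal, A double-dual characterization of separable Banach spaces containing $\ell^1$, Israel J. Math. 20 (1975) 375–384.

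[22] R. Pol, On a question of H.H. Corson and some related problems, Fund. Math. 109 (1980) 143–154.

[23] D.B. Rokhlin, The Kreps–Yan theorem for $L^\infty$, Int. J. Math. Math. Sci. 2005 (2005) 2749–2756.

[24] D.B. Rokhlin, Kreps–Yan theorem for Banach ideal spaces, arXiv:0804.2075.

[25] S. Todorcevic, Biorthogonal systems and quotient spaces via Baire category methods, Math. Ann. 335 (2006) 687–715.

[26] J. Vanderwerff, J.H.M. Whitfield, V. Zizler, Markuševič bases and Corson compacta in duality, Canad. J. Math. 46 (1994) 200–211.

[27] J.A. Yan, Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$, in: Séminaire de Probabilités XIV, Lecture Notes in Math., vol. 784, Springer, Berlin, 1980, pp. 220–222.
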